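# How Well Can a Controller Be Designed for a Given State-based Scheduler?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state-based scheduler gives the control signal a dual effect, and the optimal controller is then regarded as hard to find. We quantify this difficulty for a linear Gaussian loop with quadratic cost, horizon $N$ and no competing traffic, where the plant order is part of the input. Suppose that the state is sent whenever a scalar output leaves $[-D,1]$, with $D\ge1$. For every $\eta>0$, approximating the optimal cost within $N^{2-\eta}D^2$ is NP-hard. For a one-sided threshold, approximation within $2^{N^b}$ is PSPACE-hard for every fixed $b$. Both bounds hold for stable, time-invariant, single-input plants with nonsingular noise. We then add a precomputed probing signal to a predictor-based controller. This polynomial-time design is within $O(N^2(D^2+\log(2N\kappa)))$ of the optimum, where $\kappa$ is the ratio of the zero-input cost to the full-information cost. The guarantee requires a checkable regularity condition: the nominal fluctuations of the monitored output are either well below the threshold or within reach of the control. The NP-hard instances meet this condition. On regular instances with $\kappa$ polynomial in $ND$, the ratio $(ND)^2$ is therefore optimal up to logarithmic factors, under the exponential time hypothesis.

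## I. Introduction

Consider a sensor that reports the state of a plant only when that state crosses a threshold. The controller can obtain a measurement by steering the plant over the threshold, at a price in control cost. Ramesh, Sandberg and Johansson [1] identified this dual effect and asked for the optimal controller. They showed that a Riccati recursion gives the answer when the schedule does not depend on the controls. For a threshold on the state itself, they illustrated the difficulty with a two-step example and turned to a simpler architecture.

Later work clarified when the difficulty disappears. Certainty equivalence is optimal when the scheduler or encoder is designed jointly with the controller [2], [3]. It can also hold in the presence of a dual effect [4]. These results do not solve the problem with a given scheduler, called controller-only design in [3]. Performance gaps of certainty equivalent control have recently been studied for bilinear observations [5]. Finite partially observed decision processes are PSPACE-hard to solve [6] and hard to approximate [7], but those reductions choose the transition law freely. Here the plant is linear, the input is unconstrained, the cost is convex, and one threshold is the only nonlinearity. We know of no earlier hardness theorem or approximation guarantee for this problem.

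The first contribution of this paper is a pair of lower bounds, which cover vector versions of the two state thresholds used in the examples of [1]. With $|x_k|^2>\epsilon$, no polynomial-time method guarantees a ratio $N^{2-\eta}$ unless P = NP. With a one-sided threshold, even an exponential ratio is out of reach unless P = PSPACE.

The second contribution is an architecture that essentially attains the first bound on regular instances. It uses the predictor and gains of [1], together with an open-loop probing signal. Its cost is compared with that of every admissible policy, including those that probe adaptively and infer from silence.

Three ideas are borrowed. Adding a probing signal is a classical heuristic in dual control [8]. Letting noise play the universal quantifiers follows [6]. The probe is computed with Bang's argument from the plank problem [9]. The closest static problem is to minimize $|v|^2$ subject to $N$ constraints $|a_k^Tv|\ge1$. Luo et al. [10] showed that it is NP-hard and that its semidefinite relaxation has worst-case ratio $\Theta(N^2)$. Karnin et al. [11] excluded an approximation scheme for the equivalent furthest hyperplane problem. Our lower bound reaches the quadratic exponent for all efficient algorithms.

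Section II states the problem. Section III proves the lower bounds, and Section IV presents the architecture. Examples and conclusions follow in Sections V and VI.

## II. Preliminaries

### A. Problem Formulation

We use the model of [1] without exogenous traffic.

**Plant:** The state obeys
$$x_{k+1}=Ax_k+Bu_k+w_k,$$
where $x_0\sim\mathcal N(0,R_0)$ and the $w_k\sim\mathcal N(0,R_w)$ are independent.

**Scheduler:** The decision $\delta_k\in\{0,1\}$ is a given function of the states up to time $k$ and of earlier controls and decisions. The lower bounds use
$$\delta_k=1\iff c^Tx_k\notin[-D,1],\qquad 1\le D\le\infty. \tag{1}$$
This rule is symmetric for $D=1$ and one-sided for $D=\infty$. The upper bound allows any scheduler for which, with a given matrix $C$ and $1\le D<\infty$,
$$|Cx_k|\le1\Rightarrow\delta_k=0,\qquad |Cx_k|>D\Rightarrow\delta_k=1. \tag{2}$$
Here $|\cdot|$ is the Euclidean norm.

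**Controller:** A policy chooses $u_k$ as a Borel function of $(\delta_t,\delta_tx_t)_{t\le k}$. Its cost is
$$J=\mathbb E\Big[x_N^TQ_0x_N+\sum_{k=0}^{N-1}(x_k^TQ_1x_k+u_k^TQ_2u_k)\Big],$$
with $Q_0,Q_1\succeq0$ and $Q_2\succ0$. The quantity in brackets is the *realized cost*. The infimum of $J$ is $J^*$.

We ask how close to $J^*$ an efficient design can come, and which architecture comes that close. All data are rational, and $N$ is given in unary.

### B. Definitions and Properties

**Definition 1 (Approximation).** The *silent sequence* of a policy is the input sequence it applies if no packet arrives. A *$\rho$-approximation* is an algorithm that performs one of the following tasks on every instance:

1. return a number in $[J^*,\rho J^*]$;
2. return the silent sequence of a policy with $J\le\rho J^*$.

Our lower bounds hold for each task, and our algorithm performs both.

**Nominal loop.** Let $S_N=Q_0$ and
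$$G_k=Q_2+B^TS_{k+1}B,\quad L_k=G_k^{-1}B^TS_{k+1}A,\quad S_k=Q_1+A^TS_{k+1}A-L_k^TG_kL_k.$$
The nominal loop uses the full-information law $u_k=-L_kx_k$, with cost $J_{\rm FI}$. Put $v_k=G_k^{1/2}(u_k+L_kx_k)$ and $v=(v_0,\dots,v_{N-1})$. For every policy of finite cost, completion of squares and linearity give
$$J=J_{\rm FI}+\mathbb E|v|^2,\qquad Cx_k=\xi_k+H_kv. \tag{3}$$
The centred Gaussian vector $\xi_k$ is the value of $Cx_k$ in the nominal loop. The deterministic matrix $H_k$ acts only on $v_0,\dots,v_{k-1}$. Write
$$\sigma_k^2=\mathbb E|\xi_k|^2,\qquad h_k=\|H_k\|,\qquad \kappa=J_0/J_{\rm FI},$$
where $\|\cdot\|$ is the operator norm and $J_0$ is the cost of $u\equiv0$.

**Definition 2 (Regular instance).** A time $0\le k<N$ is *noisy* if $\sigma_k^2>1/(16\ln 6N)$. Let
$$\nu=\max_{k\text{ noisy}}\frac{1+\sigma_k^2}{h_k^2}\in[0,\infty],$$
with $\nu=0$ if there is no noisy time. The instance is *regular* if $J_{\rm FI}>0$ and $\nu\le J_{\rm FI}$.

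Thus $\nu$ measures the effort needed to outweigh the nominal fluctuation, at times when it could trigger the scheduler unaided.

**Gaussian estimates.** Let $\xi$ be a centred Gaussian vector with $\mathbb E|\xi|^2=\sigma^2$. For every constant vector $a$ and all $t,\lambda>0$,
$$\Pr(|\xi|>t\sigma)\le\sqrt2e^{-t^2/4},\qquad \mathbb E|\xi|^4\le3\sigma^4,\qquad \mathbb Ee^{-\lambda|a+\xi|^2}\le(1+2\lambda\sigma^2)^{-1/2}. \tag{4}$$
All three follow by diagonalizing the covariance. The first uses $\mathbb E\exp(|\xi|^2/4\sigma^2)\le\sqrt2$.

## III. Limits of Optimal Controller Design

We build a plant in which the controller first chooses some numbers and then faces a series of tests. In each test it must reproduce a fresh disturbance. It can see that disturbance only if its earlier choices trigger the scheduler in time.

### A. A Delay-line Plant

The construction takes the following data:

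- variables $z=(z_0,\dots,z_{q-1})$ and a set $U\subset\{1,\dots,q-1\}$;
- $M$ tests, where test $j$ consists of three linear forms $f_{j1},f_{j2},f_{j3}$ in $z$;
- a bound $\Gamma\ge2$ on the moduli of their coefficients, and a weight $W\ge16$.

Set
$$N=4q(M+1)+4,\qquad t_j=4q(j+1)\quad(1\le j\le M),\qquad \Lambda=(N\Gamma W)^4.$$

**Plant:** Take two shift registers of length $N$. The scalar input feeds the first, and independent variables $\omega_k\sim\mathcal N(0,1)$ feed the second. Add independent noise of covariance $\Lambda^{-8}I$ at each step, and let $R_0=\Lambda^{-8}I$. Then $A$ is nilpotent, $R_0,R_w\succ0$, and
$$x_k=(u_{k-1},\dots,u_{k-N},\ \omega_{k-1},\dots,\omega_{k-N})+\zeta_k.$$
Terms with negative indices are zero. The Gaussian process $\zeta$ does not depend on the policy, and its coordinates have variance at most $N\Lambda^{-8}$.

We identify $z_i$ with $u_{4i}$. The input $u_{t_j+3}$ is the *response* to test $j$. All other inputs are *idle*.

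**Scheduler:** The vector $c$ reads the first register, with weight $c_d$ at delay $d$. Let $c_{t_j+\ell-4i}$ be the coefficient of $z_i$ in $f_{j\ell}$. These delays are distinct and exceed $4q$. Set $c_4=2$ if $U\ne\emptyset$, and set all remaining weights to zero. The variables then contribute exactly $f_{j\ell}(z)$ to $c^Tx_{t_j+\ell}$. We call $\{t_j+1,t_j+2,t_j+3\}$ the *window* of test $j$.

**Cost:** Let $Q_1=0$ and $Q_2=1$. Define the *residuals*
$$\Lambda u_{t_j+3}-\omega_{t_j}\quad(1\le j\le M),\qquad z_i-\omega_{4i-1}\quad(i\in U),\qquad \Lambda u_t\quad(t\text{ idle}).$$
There are at most $N$ of them. The terminal cost is $W^2$ times the sum of their squares, with each $u_t$ and $\omega_t$ replaced by the corresponding coordinate of $x_N$.

A *direct policy* acts as follows:

- It sets the idle inputs to zero.
- It chooses each $z_i$, $i\notin U$, as a function of the earlier variables, with $z_{i-1}=1$ whenever $i\in U$.
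- For $i\in U$, it sets $z_i$ to the coordinate of the packet $x_{4i}$ that stores $\omega_{4i-1}$.
- It responds to test $j$ with $\Lambda^{-1}$ times the coordinate storing $\omega_{t_j}$ in the first packet of the window.

If a required packet is missing, it applies zero.

Let $\mathcal G$ be the event that all $|\omega_t|\le\sqrt\Lambda$ and all coordinates of $\zeta_0,\dots,\zeta_N$ have modulus at most $\Lambda^{-3}$. A union bound gives
$$\Pr(\mathcal G^c)\le10N^2e^{-\Lambda/2}\le\Lambda^{-1}.$$

**Lemma 1.** *Consider this plant with the scheduler (1).*

*(a) For any policy, outside an event of probability at most $3MW^{-1/2}$, a realized cost of at most $W$ implies the following:*

- *no test has all three forms in $[-D/2,0]$;*
- *$|z_i-\omega_{4i-1}|\le1/2$ for all $i\in U$;*
- *$\delta_0=0$, and if $U=\emptyset$, then $\delta_k=0$ for all $k\le4q$.*

*(b) Suppose that, under a direct policy, every test has a form with value at least $2$, on $\mathcal G$ minus an event of probability at most $(NW^2)^{-2}$. Then $J\le\mathbb E|z|^2+13$.*

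*Proof.* (a) Suppose that $\mathcal G$ holds and the realized cost is at most $W$. Every residual then has modulus at most
$$W^{-1/2}+(\Lambda+1)\Lambda^{-3}\le2W^{-1/2}\le1/2.$$
This proves the second assertion. The third holds because $c^Tx_k=c^T\zeta_k$ at the stated times.

All responses and idle inputs have modulus at most $2\Lambda^{-1/2}$. Hence
$$|c^Tx_{t_j+\ell}-f_{j\ell}(z)|\le N\Gamma(2\Lambda^{-1/2}+\Lambda^{-3})\le1/4. \tag{5}$$
If all forms of test $j$ lie in $[-D/2,0]$, its window is therefore silent.

Let $\bar u_j$ be the response that the policy assigns to its history at time $t_j$ followed by three silences. It is independent of $\omega_{t_j}$, so
$$\Pr\big(|\Lambda\bar u_j-\omega_{t_j}|\le2W^{-1/2}\big)\le2W^{-1/2}.$$
Excluding these $M$ events and $\mathcal G^c$ proves the first assertion.

(b) On $\mathcal G$, the responses of a direct policy have modulus at most $2\Lambda^{-1/2}$, so (5) holds again. Also, $c^Tx_{4i}=2+c^T\zeta_{4i}>1$ for $i\in U$. Thus, outside an event of probability at most $2(NW^2)^{-2}$, the event $\mathcal G$ holds and every required packet arrives. The realized cost is then at most
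$$|z|^2+4M/\Lambda+9NW^2\Lambda^{-4}\le|z|^2+1.$$

On every outcome, each response and each residual as read from $x_N$ is bounded by $|\omega_t|+3\Lambda\max_k\|\zeta_k\|_\infty$, for a fixed index $t$. This bound has $L^4$ norm at most $2$. The realized cost minus $|z|^2$ therefore has $L^2$ norm at most $8NW^2$. By Cauchy–Schwarz, the exceptional event contributes at most $8\sqrt2<12$. ∎

### B. Two-sided Thresholds

A pair of forms can forbid a narrow wedge in a plane. The narrower the wedge, the further from the origin the prohibition extends. Splitting one wedge into $K$ pieces uses $K$ times as many time steps, but multiplies the energy needed to escape by $K^2$.

**Theorem 2.** *Let $D=D(N)\ge1$ be any integer-valued function computable in time polynomial in $N$. Consider the scheduler (1).*

*(i) For every $\eta>0$, a polynomial-time $N^{2-\eta}D^2$-approximation implies P = NP.*

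*(ii) A polynomial-time approximation with ratio $N^2D^2/(\log_2N)^6$ for all large $N$ contradicts the exponential time hypothesis.*

*Both statements hold for regular single-input instances of order $2N$, with $A$ nilpotent, $R_0,R_w\succ0$, $\nu=0$ and $\kappa\le(ND)^{O(1)}$. With $D=1$, they also hold for the scheduler that transmits when $|x_k|^2>1$.*

*Proof.* We reduce from not-all-equal 3-SAT, which is NP-complete [12]. This problem asks for an assignment that gives each clause both a true and a false literal.

Let $s$ be the number of variables plus the number of clauses. Represent the variables by $z_1,\dots,z_{q-1}$ and their literals by $\pm z_i$. Add a reference variable $z_0$. Let $g$ range over $s$ linear forms: each $z_i$ with $i\ge1$, and the sum of the three literals of each clause.

Fix an integer $K\ge1$. For each $g$, each pair
$$(\alpha,\beta)\in\{(g,z_0),\ (g,-z_0),\ (z_0,g),\ (z_0,-g)\}$$
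and each integer $-2K\le l<2K$, create a test with
$$f_1=\frac{l\beta}{3K}-\alpha,\qquad f_2=f_3=\alpha-\frac{(l+1)\beta}{3K}.$$
Then $M=16Ks$ and $K\le N\le140Ks^2$. Take $U=\emptyset$, $\Gamma=3$ and $W=(6ND)^2$.

*A satisfying assignment gives a cheap policy.* Set $z_0=6$ and $z_i=\pm6$ according to the assignment. Then $|\alpha|=|\beta|=6$ in every test. If $\alpha=6$ then $f_2\ge2$, and if $\alpha=-6$ then $f_1\ge2$. Lemma 1(b) gives
$$J^*\le36q+13\le85s. \tag{6}$$

*A cheap policy gives a satisfying assignment.* Suppose that
$$J<(KD)^2/8. \tag{7}$$
With probability greater than $1/2$, the realized cost is at most $(KD)^2/4\le W$. The exceptional event of Lemma 1(a) has probability at most $1/2$. Hence there is an outcome on which $|z|\le KD/2$ and no test has all its forms in $[-D/2,0]$. On this outcome, $z$ is part of the silent sequence.

Take a listed pair with $\beta\ge0$, and note that $\beta\le3KD/2$. If $|\alpha|\le2\beta/3$, some $l$ gives $f_1,f_2\le0$. Since
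$$f_1+f_2=-\frac{\beta}{3K}\ge-\frac D2,$$
both forms would lie in $[-D/2,0]$. This is excluded, so every $g$ satisfies
$$|g|>\tfrac23|z_0|\qquad\text{and}\qquad|z_0|>\tfrac23|g|.$$
In particular, no variable is zero. Three literals of one sign would have a sum of modulus greater than $2|z_0|$, contrary to the second inequality. The signs of $z_1,\dots,z_{q-1}$ therefore satisfy the formula.

*The gap.* The ratio between the bounds in (7) and (6) is at least a constant times $N^2D^2/s^5$. An approximation with a smaller ratio decides the formula, under either task of Definition 1.

For (i), take $K=s^{\lceil6/\eta\rceil}$. Then $N^\eta\ge s^6$, and the reduction is polynomial.

For (ii), take $K=2^{\lceil s^{0.9}\rceil}$. Then $(\log_2N)^6\ge s^{5.4}$, and the formula would be decided in time $2^{O(s^{0.9})}$. Under the exponential time hypothesis, 3-SAT has no algorithm subexponential in the number of variables plus clauses [13]. The standard linear-size reduction transfers this to not-all-equal 3-SAT.

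*Regularity.* With full information, choosing $z=0$ and responding directly costs at most $1/\Lambda$. The nominal loop thus has $\mathbb E\sum u_k^2\le1/\Lambda$, which gives $\sigma_k^2\le4\Gamma^2N/\Lambda$. No time is noisy. Moreover,
$$J_{\rm FI}\ge\operatorname{tr}(Q_0R_w)\ge\Lambda^{-8},\qquad J_0\le2NW^2\le\Lambda.$$
Hence $\kappa\le\Lambda^9=(ND)^{O(1)}$.

*The Euclidean threshold.* Let $D=1$. Form $Cx$ by replacing one coordinate on which $c$ is nonzero with $c^Tx$, and dividing all other coordinates by $\Lambda$. Then $C$ is invertible. Transmit when $|Cx_k|>1$.

The packets used in Lemma 1(b) still arrive. Wherever the proof of Lemma 1(a) asserts silence, we have $|c^Tx_k|\le3/4$ and
$$|x_k|\le\sqrt W+\sqrt{N\Lambda}+1\le\Lambda/2.$$
Thus $|Cx_k|^2\le9/16+1/4<1$, and the silence persists. Each $\sigma_k^2$ grows by at most $4N/\Lambda^2$, so no time becomes noisy. Taking $Cx$ as the state completes the proof. ∎

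### C. One-sided Thresholds

When the silence region is a half-space, scaling up a wrong choice no longer provides an escape.

**Theorem 3.** *Consider (1) with $D=\infty$. For every fixed integer $b\ge1$, a polynomial-time $2^{N^b}$-approximation implies P = PSPACE. This holds for single-input plants of order $2N$, with $A$ nilpotent and $R_0,R_w\succ0$.*

*Proof.* Deciding a quantified Boolean formula with three literals per clause is PSPACE-complete [14]. Insert an unused existential variable immediately before each universal variable. Name the variables $z_0,\dots,z_{q-1}$ in quantifier order, and let $U$ index the universal ones. Interpret $z_i>0$ as true.

Create one test per clause, using $\Gamma z_i$ for a positive literal and $-\Gamma z_i$ for a negative one. Take
$$W=2^{N^b+10N},\qquad\Gamma=3q(NW^2)^2.$$
All data have polynomial length.

Suppose that the formula is true. Use the direct policy that sets the unused variables to $1$ and the other existential variables to $\pm1$, following a winning strategy. With probability at least $1-3q/\Gamma$, we have $|\omega_{4i-1}|\ge3/\Gamma$ for all $i\in U$. On $\mathcal G$, this gives $|z_i|\ge2/\Gamma$, so every true literal has a form of value at least $2$. Lemma 1(b) yields
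$$J^*\le2q+13.$$

Suppose that the formula is false. Fix any policy and a winning strategy for the universal player. For $i\in U$, this strategy prescribes a truth value from the earlier variables, all of which are chosen before $\omega_{4i-1}$ is drawn. Conditionally on the past, $\omega_{4i-1}$ has the prescribed sign and modulus at least $1$ with probability greater than $1/7$. This happens for all $i\in U$ with probability at least $7^{-q}$.

Take such an outcome outside the exceptional event of Lemma 1(a), and suppose that its realized cost is at most $W$. The universal variables then have the prescribed signs, so some clause is false. All forms of its test are nonpositive, contradicting the lemma. Therefore
$$J\ge W\big(7^{-q}-3MW^{-1/2}\big)>2^{N^b}(2q+13). \tag{8}$$
This proves the claim for the first task of Definition 1.

For the second task, start from a formula $\Phi$ and form
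$$\exists z_0\,[(z_0\wedge\Phi)\vee(\neg z_0\wedge\neg\Phi)].$$
Convert it to the required form, keeping $z_0$ outermost. It is true, and the unique winning value of $z_0$ is the truth value of $\Phi$. If a silent sequence starts with the losing value, the argument for (8) applies to that policy. The first input of any $2^{N^b}$-optimal policy therefore decides $\Phi$. ∎

## IV. Closed-Loop System Architecture

We now match Theorem 2. We select the times at which a transmission is affordable, and force a transmission at all of them with one probing signal. Throughout this section, the scheduler satisfies (2), $J_{\rm FI}>0$ and $\nu<\infty$.

### A. Selecting the Transmission Times

Put $w_{-1}=x_0$. For $-1\le\tau\le k$, define the weighted prediction error
$$d_{k,\tau}=G_k^{1/2}L_k\sum_{t=\tau}^{k-1}A^{k-1-t}w_t.$$
For $T\subset\{0,\dots,N-1\}$, let $\tau(k)$ be the last element of $T\cup\{-1\}$ not exceeding $k$. Set
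$$d=(d_{k,\tau(k)})_{0\le k<N},\qquad\Delta_T=\mathbb E|d|^2.$$
This is the excess cost of optimal time-triggered control with samples at $T$. For $r>0$, let
$$T(r)=\{k:h_k\ge1/(4r)\}.$$

**Lemma 4.** *If $r^2\ge\nu$ and $r^2>J^*-J_{\rm FI}$, then $\Delta_{T(r)}\le40r^2$.*

*Proof.* Write $T=T(r)$. It contains every noisy time. By (3), some policy has $\mathbb E|v|^2\le r^2$.

Let $\mathcal E$ be the event that $|v|\le2r$ and $|\xi_k|\le1/2$ for all $k\notin T$. Markov's inequality and (4) give
$$\Pr(\mathcal E)\ge1-\tfrac14-\tfrac{\sqrt2}{6}\ge\tfrac12.$$
On $\mathcal E$, we have $|Cx_k|\le1$ for $k\notin T$, so packets are sent only at times in $T$.

Run the same scheduler and policy on the same noise, but suppress every transmission outside $T$. Let $v'$ be the resulting version of $v$. By induction on time, $v'=v$ on $\mathcal E$.

Let $\mathcal F_t=\sigma(w_{-1},\dots,w_{t-1})$, with $\mathcal F_{-1}$ trivial. In the modified loop, the input at time $k$ is $\mathcal F_{\tau(k)}$-measurable. Hence
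$$v'_k=m_k+d_{k,\tau(k)},$$
where $m_k$ is $\mathcal F_{\tau(k)}$-measurable.

Group the times by the value of $\tau(k)$. The errors in the group with value $\tau$ form a centred Gaussian vector independent of $\mathcal F_\tau$. The values of $v'$ in earlier groups are $\mathcal F_\tau$-measurable. Apply the last bound in (4) conditionally, from the last group to the first. Since $\prod(1+a_i)\ge1+\sum a_i$ for $a_i\ge0$, we obtain
$$\mathbb Ee^{-\lambda|v'|^2}\le(1+2\lambda\Delta_T)^{-1/2}.$$
For $\lambda=1/(8r^2)$, the event $\mathcal E$ contributes at least $e^{-1/2}/2$ to the left side. Thus $\Delta_T\le4(4e-1)r^2<40r^2$. ∎

### B. Designing the Probing Signal

A push that triggers the scheduler at one time may cancel a push intended for another. The following algorithmic form of Bang's argument [9] resolves these conflicts.

**Lemma 5.** *Given at most $N$ unit vectors $a_k$, at most $N^2/2$ sign changes produce a vector $y=\sum_k\epsilon_ka_k$, with $\epsilon_k=\pm1$, such that $|y|\le N$ and $|a_k^Ty|\ge1/2$ for all $k$.*

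*Proof.* Start from any signs. While some $\epsilon_ka_k^Ty<1/2$, reverse $\epsilon_k$. This increases $|y|^2$ by $4-4\epsilon_ka_k^Ty>2$, and $|y|^2$ never exceeds $N^2$. ∎

### C. The Probing Architecture

**Offline design:** Start with $r^2=\max(J_{\rm FI},\nu)$. Double $r$ until $\Delta_{T(r)}\le40r^2$, and set $T=T(r)$. For $k\in T$, let $a_k$ be a leading unit right singular vector of $H_k$. Obtain $y$ from Lemma 5 and put
$$\theta^2=4\ln(9N^3\kappa^2),\qquad p=(p_0,\dots,p_{N-1})=2(4D+8\theta)\,r\,y.$$
Then
$$|p|\le2N(4D+8\theta)r,\qquad |H_kp|\ge(4D+8\theta)rh_k\quad(k\in T). \tag{9}$$

**Observer:** With $\hat x_{-1}=0$ and $u_{-1}=0$, set
$$\hat x_k=\begin{cases}x_k,&k\in T\text{ and }\delta_k=1,\\ A\hat x_{k-1}+Bu_{k-1},&\text{otherwise}.\end{cases}$$

**Controller:** Apply
$$u_k=-L_k\hat x_k+G_k^{-1/2}p_k.$$

**Theorem 6.** *Suppose that the scheduler satisfies (2), $J_{\rm FI}>0$ and $\nu<\infty$. The architecture can be computed in polynomial time, and its cost satisfies*
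$$J\le c_0N^2\big(D^2+\ln(2N\kappa)\big)\max(J^*,\nu),$$
*where $c_0$ is an absolute constant. On regular instances, it gives an $O(N^2(D^2+\ln(2N\kappa)))$-approximation for both tasks of Definition 1.*

*Proof.* By Lemma 4 and $J^*\le J_0$, the doubling stops after $O(1+\log\kappa)$ steps, with
$$r^2\le4\max(J^*,\nu). \tag{10}$$

For $k\in T$, we have $\sigma_k\le rh_k$. At noisy times this follows from $r^2\ge\nu$. At other times, $\sigma_k\le1/4\le rh_k$.

Let $\mathcal A$ be the event that $|d|\le\theta\sqrt{\Delta_T}$ and $|\xi_k|\le\theta\sigma_k$ for all $k\in T$. By (4),
$$\Pr(\mathcal A^c)\le\sqrt2(N+1)e^{-\theta^2/4}\le\frac1{3N^2\kappa^2}.$$

On $\mathcal A$, a packet arrives at every $k\in T$. Indeed, if this holds at the earlier elements of $T$, then $v$ agrees with $p+d$ before time $k$. Equations (3) and (9) give
$$|Cx_k|\ge rh_k\big(4D+8\theta-\theta-\sqrt{40}\,\theta\big)>D.$$
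By induction, $v=p+d$ on $\mathcal A$.

On every outcome, $v_k-p_k=d_{k,\tau}$ for some $\tau$. Hence
$$|v-p|^2\le Y:=\sum_{k=0}^{N-1}\sum_{\tau=-1}^{k-1}|d_{k,\tau}|^2.$$
Independence of the disturbances gives $\mathbb E|d_{k,\tau}|^2\le\mathbb E|d_{k,-1}|^2$. Applying (3) to $u\equiv0$ gives $\sum_k\mathbb E|d_{k,-1}|^2\le J_0$. Thus $\mathbb EY\le NJ_0$. Since $Y$ is the squared norm of a Gaussian vector, (4) and Cauchy–Schwarz yield
$$\mathbb E[Y\mathbf 1_{\mathcal A^c}]\le\sqrt3\,NJ_0\sqrt{\Pr(\mathcal A^c)}\le J_{\rm FI}.$$
Combining these estimates,
$$J\le J_{\rm FI}+2|p|^2+2\Delta_T+2J_{\rm FI}\le\big(83+8N^2(4D+8\theta)^2\big)r^2. \tag{11}$$
Together with (10), this proves the cost bound. The right side of (11) serves as the estimate of $J^*$.

The Riccati matrices are Schur complements of a rational quadratic form of polynomial size, so they and $\Delta_T$ have polynomial bit length. Matrix square roots can be avoided by using $u_k+L_kx_k$ as coordinates, with the inner product defined by the $G_k$. Each $a_k$ may be replaced by the normalization of $H_k^Ta$, for any unit vector $a$ with $|H_k^Ta|\ge h_k/2$. The normalizations and the scalars $h_k,r,\theta$ need only fixed relative accuracy. These changes affect only absolute constants and give a polynomial-time rational algorithm. ∎

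On regular instances with $\kappa$ polynomial in $ND$, Theorem 6 gives the ratio $O(N^2D^2\log N)$. The instances of Theorem 2 belong to this class. Under the exponential time hypothesis, no polynomial-time design can improve the worst-case ratio on this class by more than a power of $\log N$.

## V. Examples

### A. The Need for Probing

Certainty equivalent control has no guarantee in terms of $N$ and $D$ alone, even on regular instances. Let $N=2$, $x_0=0$ and
$$x_{k+1}=(u_k,\ \omega_k,\ x_k^{(2)}),\qquad\omega_k\sim\mathcal N(0,1).$$
Transmit when $|x_k^{(1)}|>1$, and take the realized cost
$$u_0^2+u_1^2+W^2(u_1-\omega_0)^2.$$
Here $\sigma_0=\sigma_1=0$ and $\kappa=1+W^2$.

The certainty equivalent controller applies $u_0=0$, learns nothing and pays $W^2$. Choosing $u_0=2$ and $u_1=\omega_0$ costs $5$. The certainty equivalent ratio thus grows linearly in $\kappa$, whereas the guarantee of Theorem 6 grows logarithmically.

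### B. Regularity with Frequent Transmissions

Regularity does not require transmissions to be rare. Take the integrator from the first example of [1], started at zero and without contention:
$$A=B=R_w=Q_0=Q_1=Q_2=1,\qquad N=10,\qquad \delta_k=1\iff x_k^2>2.5.$$
Then $C^2=0.4$, and every $k\ge1$ is noisy. We have $1\le S_k\le1.62$, with $S_k\ge1.5$ for $k<10$. It follows that
$$h_k^2\ge\frac{0.4}{2.62},\qquad\sigma_k^2\le0.4\cdot\frac43\qquad(k\ge1).$$
Thus $\nu<10.1$, while $J_{\rm FI}=\sum_{k=1}^{10}S_k\ge14.5$. The instance is regular.

## VI. Conclusions and Future Work

The dual effect identified in [1] imposes a computational limit on controller design. For a one-sided threshold, even exponential approximation is PSPACE-hard. For two-sided thresholds, on regular instances with polynomially bounded $\kappa$, the best efficient ratio is $(ND)^2$ up to logarithms, under the exponential time hypothesis. A predictor, the Riccati gains and an open-loop probe attain this ratio.

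The lower bounds use plants whose order grows with the horizon, so they leave fixed-order plants open. The upper bound does not cover contention. It also gives no ratio when noise can trigger the scheduler at times that the control cannot affordably influence, as happens with a large initial variance. Whether a polynomial ratio is attainable for all instances with a symmetric threshold remains open.
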